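# Finite-Sample Hall–Wellner Bands and a Square-Root Law for Learning from Censored Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence bands for a distribution learned from right-censored data when the censoring law is unknown. The classical Hall–Wellner band is efficient, but it is only asymptotically valid, and its conjectured extension to the whole observed range is false. We give a closed-form band that is valid at every sample size, on the whole line, and under any independent censoring, and that agrees with the Hall–Wellner band to first order. We also prove that, with probability $1-\delta$, the Kaplan–Meier estimator errs by at most $\sqrt{\ln(2/\delta)/(nG(t))}$ at all $t$ simultaneously, where $G(t)$ is the probability of being followed up to $t$. The best previous whole-line inequality has $nG(t)^2$ in place of $nG(t)$. Our dependence on $G$ and our exponent are both optimal, and $G$ may be replaced by its estimate at no cost. The proofs use exponential supermartingales, and the weighting by $G$ parallels the examination weighting used for cascading bandits.

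## 1. Introduction

Many learning systems see only a prefix of the outcome they care about. A user scans a list until her first click, but the list may end first. A shop records demand only up to its stock. In each case the learner observes the smaller of an outcome $X$ and a cutoff $L$, and wants the curve $S(t)=\mathbb P(X>t)$. The standard estimate is the product-limit estimator $\hat S$ of Kaplan and Meier (1958).

Without censoring, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives a band of half-width $\sqrt{\ln(2/\delta)/(2n)}$. This band is computable from the data, valid for every $n$ on the whole line, and asymptotically almost tight.

With censoring, these properties are split between two results. The band of Hall and Wellner (1980) is computable and tight, but it holds only asymptotically and on a fixed interval. Hall, Wellner and Gill conjectured that it holds up to the last observed event, and Chen and Ying (1996) refuted this. The inequality of Bitouzé, Laurent and Massart (1999) holds for every $n$ on the whole line. However, it involves the unknown function $G(t)=\mathbb P(L\ge t)$, and it behaves as if only $nG(t)^2$ observations were available at $t$.

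This paper obtains all three properties together. We construct a band that has finite-sample coverage everywhere and equals the Hall–Wellner band to first order. We also prove a whole-line inequality with the correct sample size $nG(t)$, with explicit constants and no price for uniformity in $t$. Its tail bound is attained up to a factor of 2 at every $n$ and every level.

The question is motivated by cascading bandits. Li (2017) expands a difference of cascade products position by position and weights each term by the chance that the position is examined. This avoids dividing by the smallest examination probability $p^*$. The product-limit estimator is a cascade product, and our proofs also proceed position by position, using exponential potentials of its error.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the algorithm and results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

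## 2. Related Work

Bitouzé, Laurent and Massart (1999) proved that, for an unspecified absolute constant $C$,
$$\mathbb P\Big(\sqrt n\,\sup_t \mathbb P(L>t)\,|\hat S(t)-S(t)|>\lambda\Big)\le 2.5\,e^{-2\lambda^2+C\lambda}.\tag{1}$$
Wellner (2007) gave bounds on $C$. The inequality is used in learning from censored data by, among others, Goldberg and Kosorok (2012) and Huang et al. (2026). Dabrowska (1989) and Bladt et al. (2026) give exponential bounds on a fixed interval, and Cui and Papanicolaou (2026) give variance-adaptive bounds at a fixed point. Our inequality replaces the weight in (1) by its square root.

Gill (1983) developed the whole-line asymptotics of $\hat S$. Fay, Brittain and Proschan (2013) built pointwise intervals from products of beta variables and proved coverage for special censoring schemes. Among recent time-uniform bands, those of Hultberg, Zachariah and Ribeiro (2026) weight by the censoring probabilities, and those of Musta and Patilea (2026) allow unknown censoring but are asymptotic. Our band is for a fixed $n$. It needs no knowledge of the censoring and no asymptotic approximation.

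The telescoping identity for cascades is due to Kveton et al. (2015). Li (2017) used it to remove the factor $1/p^*$ for linear cascading bandits, and Vial et al. (2022) gave variance-aware refinements. We also borrow two martingale tools. The factor $(1+r/s)^y$ in Appendix B is the martingale in Reeve's (2024) proof of Massart's inequality. Obtaining linear boundaries from exponential supermartingales is classical (see Howard et al. 2020). The new ingredient is a two-sided potential that does not increase when observations are lost and the band widens by the square root of the loss.

## 3. Problem Setup

There are $n$ users. User $i$ has a click position $X_i\in[0,\infty]$ and a cutoff $L_i\in[0,\infty]$. The learner sees $\min(X_i,L_i)$ and whether $X_i\le L_i$. Its goal is a band that contains $S(t)=\mathbb P(X_1>t)$ for all $t\in[0,\infty)$ with probability at least $1-\delta$.

**Common click law.** The $X_i$ are i.i.d. Their law is arbitrary and may have atoms.

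**Independent cutoffs.** The vector $(L_i)$ is independent of $(X_i)$. It may be deterministic. Statements that involve $G(t)=\mathbb P(L_1\ge t)$ assume in addition that the $L_i$ are i.i.d.

When all values lie in $\{1,2,\dots,\infty\}$, this is the cascade click model with list lengths $L_i$. We call it the *integer model*. There $S(k)=\prod_{j\le k}q_j$, where $q_j=\mathbb P(X_1>j\mid X_1\ge j)$, taken as $0$ if undefined.

## 4. Algorithm and Results

### Notations

The numbers of users who examine position $t$, click on it, and pass it are
$$Y(t)=\#\{i:\min(X_i,L_i)\ge t\},\quad D(t)=\#\{i:X_i=t\le L_i\},\quad Z(t)=Y(t)-D(t).$$
Sums and products over $u\le t$ run over the positions with $D(u)>0$. The product-limit estimator and Greenwood's sum are
$$\hat S(t)=\prod_{u\le t}\frac{Z(u)}{Y(u)},\qquad \hat v(t)=\sum_{u\le t}\Big(\frac1{Z(u)}-\frac1{Y(u)}\Big).$$
We use three notions of effective sample size:
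$$m_{\rm pop}(t)=nG(t),\qquad m_{\rm des}(t)=\#\{i:L_i\ge t\},\qquad m_{\rm obs}(t)=Y(t)/\hat S(t-),$$
with $m_{\rm obs}(t)=0$ when $Y(t)=0$. All three are nonincreasing and at most $n$. The last is $n$ times the product-limit estimate of $G$, so it is always computable.

### Algorithm

> **Algorithm 1: Prefix-Band**
>
> 1. **Input:** the sample and $\delta\in(0,1)$. Set $x=\ln(2/\delta)$.
> 2. Fix one of two schedules in advance:
>    - (H) $\kappa(t)=\lfloor\sqrt{2xn}\rfloor+1$;
>    - (M) $\kappa(t)=\lfloor\sqrt{2x\,m_{\rm obs}(t)}\rfloor+1$.
> 3. Call $t$ *active* if $Z(u)\ge\kappa(u)$ for every $u\in[0,t]$.
> 4. For active $t$, compute
> $$\mu(t)=-\sum_{u\le t}\sum_{i=Z(u)+1}^{Y(u)}\frac{\operatorname{artanh}(\kappa(u)/i)}{\kappa(u)},\qquad b(t)=-\frac12\sum_{u\le t}\sum_{i=Z(u)+1}^{Y(u)}\ln\Big(1-\frac{\kappa(u)^2}{i^2}\Big).$$
> 5. For active $t$, set $h(t)=(x+b(t))/\kappa(t)$ and output $I(t)=[e^{\mu(t)-h(t)},\,e^{\mu(t)+h(t)}]$.
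> 6. For other $t$, output $I(t)=[0,U]$, where $U$ is the minimum of $1$ and the upper endpoints from Line 5.

The algorithm makes one pass over the sorted sample. Line 4 accumulates an estimate $\mu$ of $\ln S$ and a variance charge $b$. Line 6 extends the band by monotonicity once too few users remain. The corrections in Line 4 come from the following lemma, which takes the place of a normal approximation.

**Lemma 1.** *Let $Z\sim\mathrm{Bin}(Y,q)$ with $q>0$, and let $\kappa\in\{1,\dots,Y\}$. Put*
$$A^+=\prod_{i=Z+1}^Y\Big(1+\frac\kappa i\Big),\qquad A^-=\mathbf 1\{Z\ge\kappa\}\prod_{i=Z+1}^Y\Big(1-\frac\kappa i\Big).$$
*Then $\mathbb E[q^{\kappa}A^+]\le1$ and $\mathbb E[q^{-\kappa}A^-]=1$.*

### Analysis

**Theorem 2.** *Fix $\delta\in(0,1)$ and let $\lambda=\sqrt{\ln(2/\delta)/2}$.*

*(a) For either schedule and every $n$, $\ \mathbb P\big(S(t)\in I(t)\text{ for all }t\big)\ge1-\delta$.*

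*(b) The endpoints of $I(t)$ are*
$$\hat S(t)\pm(1+o(1))\,\frac{\lambda\,\hat S(t)\,(1+n\hat v(t))}{\sqrt n}\qquad\text{for (H), as } Z(t)/\sqrt n\to\infty,$$
$$\hat S(t)\pm(1+o(1))\,\frac{\lambda}{\sqrt{m_{\rm obs}(t)}}\qquad\text{for (M), as } m_{\rm obs}(t)\hat S(t)^2\to\infty.$$
*The $o(1)$ terms are uniform over samples and over $t$.*

*(c) Let $S$ and $G$ be continuous. Suppose that $\Gamma(\tau)=-\int_0^\tau dS/(S^2G)$ is unbounded on $\{\tau:S(\tau)G(\tau)>0\}$. Then, as $n\to\infty$, the probability that band (H) misses $S$ somewhere has limit inferior at least $\delta-\delta^4/8$.*

The first expression in (b) is the Hall–Wellner band. The second is Massart's band with $n$ replaced by the local sample size. Our next result has no $o(1)$ term and applies however few users remain.

**Theorem 3.** *Let $m$ be any one of $m_{\rm pop},m_{\rm des},m_{\rm obs}$. For every $n$ and $x>0$,*
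$$\mathbb P\Big(\sup_{t}\ m(t)\,\big(\hat S(t)-S(t)\big)^2>x\Big)\le2\Big(1-\frac xn\Big)_+^n\le2e^{-x}.\tag{2}$$

Since $G$ is nonincreasing, this gives a sample complexity bound.

**Corollary 4.** *If $G(\tau)\ge\gamma$ and $n\ge\ln(2/\delta)/(\gamma\varepsilon^2)$, then $\sup_{t\le\tau}|\hat S(t)-S(t)|\le\varepsilon$ with probability at least $1-\delta$.*

Inequality (1) needs order $\gamma^{-2}\varepsilon^{-2}$ samples for the same conclusion. The next theorem shows that (2) cannot be substantially improved.

**Theorem 5.** *(a) Let $m=m_{\rm pop}$ and $0<x<n$. The supremum of the probability in (2) over all laws is at least $(1-x/n)^n$. Moreover, no universal bound $Ke^{-cx}$ with $c>1$ holds, even if $t$ is restricted to points with $Y(t)>0$.*

*(b) Fix $t$. Fix either the cutoffs, with $m=m_{\rm des}(t)>0$, or their common law, with $m=m_{\rm pop}(t)>0$. For every estimator and every $x>0$, there is a click law under which the error at $t$ is at least $\frac13\min\{1,\sqrt{x/m}\}$ with probability at least $e^{-x}/4$.*

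**Proof sketch for Theorems 2 and 3.** Rounding reduces both theorems to the integer model. With $\hat q_j=Z(j)/Y(j)$, the cascade decomposition is
$$\hat S(k)-S(k)=\sum_{j\le k}\hat S(j-1)\,(\hat q_j-q_j)\prod_{j<l\le k}q_l .$$
Term $j$ has conditional variance at most
$$\hat S(j-1)^2\,\frac{1-q_j}{Y(j)}=\frac{\hat S(j-1)(1-q_j)}{m_{\rm obs}(j)}.$$
One examination probability cancels against the number of examiners. The remaining numerators estimate first-click probabilities, which sum to at most one. This suggests a total variance of at most $1/m_{\rm obs}(k)$.

To get a tail bound, we split each position into a click step and a cutoff step, and build a potential whose mean increases in neither. The click step is a binomial identity. In the cutoff step the two tails must be treated together. One term of the potential may grow, but their sum is an even convex function of the error, and the step shrinks its argument. $\square$

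### Extensions to Adaptive Sample Sizes

The users at different positions need not be nested. Fix $q_1,q_2,\ldots\in[0,1]$. At stage $k$, the learner chooses an integer $Y_k\ge1$ from the results of earlier stages and then observes $Z_k\sim\mathrm{Bin}(Y_k,q_k)$. Let $\hat S_k=\prod_{j\le k}Z_j/Y_j$ and $S_k=\prod_{j\le k}q_j$.

**Theorem 6.** *For $x\ge1$, with probability at least $1-2e^{-x}$,*
$$|\hat S_k-S_k|\le\sqrt{x\,\max_{j\le k}\frac{\hat S_{j-1}}{Y_j}}\qquad\text{for all }k.$$

### Discussions

Theorem 3 has no $\ln\ln n$ term, although $m(t)$ may range over all scales. This depends on the estimator. Suppose one estimates $S(t)$ from only the users with $L_i\ge t$. For $L_i=i$ and $X$ uniform on $\{0,\infty\}$, the weighted error of that estimator diverges by the law of the iterated logarithm.

Without censoring, Theorem 3 is wider than Massart's band by a factor $\sqrt2$, and for $G(t)>1/2$ the leading exponent of (1) is the larger one. Theorem 5(a) shows that the factor $\sqrt2$ is unavoidable for $m_{\rm pop}$. Schedule (M) removes it to first order. We do not know whether (2) holds with $2e^{-2x}$ for $m_{\rm obs}$.

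Theorem 2 does not contradict Chen and Ying (1996). Our band differs from the original one by lower-order terms while $Z(t)\gg\sqrt n$, and it changes form beyond that range. Neither Theorem 2 nor Theorem 3 covers cutoffs chosen from the complete outcomes of earlier users.

## 5. Examples

### Band Widths

The table evaluates the half-width formulas for $n=10^6$ and $\delta=0.05$, taking $m=nG(t)$. No simulation is involved. In (1) we generously set $C=0$.

| $G(t)$ | Inequality (1) | Theorem 3 | Schedule (M), first order |
|---|---|---|---|
| $1$ | 0.0014 | 0.0019 | 0.0014 |
| $10^{-1}$ | 0.014 | 0.0061 | 0.0043 |
| $10^{-2}$ | 0.14 | 0.019 | 0.014 |
| $10^{-3}$ | 1.4 | 0.061 | 0.043 |

### First-Price Auctions

Suppose $k$ bidders have independent bids $B_j\in[0,1]$ with continuous distribution functions $F_j$. Only the winner and the winning bid are recorded. For bidder $j$, take $X=1-B_j$ and $L=1-\max_{l\ne j}B_l$. By Theorem 3 and a union bound, with probability at least $1-\delta$,
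$$|\hat F_j(p)-F_j(p)|\le\sqrt{\frac{\ln(2k/\delta)}{n\prod_{l\ne j}F_l(p)}}\qquad\text{for all } j,p.$$
If the winning bid is at most $p_0$ with probability $\gamma$, then $\ln(2k/\delta)/(\gamma\varepsilon^2)$ auctions give error $\varepsilon$ on $[p_0,1]$. The bound of Cherapanamjeri et al. (2022) for this task scales as $\gamma^{-4}\varepsilon^{-2}$.

### Evaluating a Ranked List

Suppose item $j$ of a fixed list of $K$ items has a fixed number $T_j$ of independent observations. Theorem 6 bounds the error in the list's click probability by $\sqrt{x\max_j\hat S_{j-1}/T_j}$, which does not involve $K$. Inserting per-item Hoeffding radii into the cascade decomposition gives a sum of $K$ terms instead.

## 6. Conclusions

Under unknown censoring, finite-sample validity on the whole line costs nothing to first order in the width of the Hall–Wellner band. The product-limit estimator also attains the minimax rate $1/\sqrt{nG(t)}$ at all points at once. Both facts follow from exponential supermartingales built position by position.

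## References

- Bitouzé, D.; Laurent, B.; and Massart, P. 1999. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* 35(6):735–763.
- Bladt, M.; Henzi, A.; van den Heuvel, B.; and Ziegel, J. 2026. Survival isotonic distributional regression. arXiv:2608.02914.
- Chen, K., and Ying, Z. 1996. A counterexample to a conjecture concerning the Hall–Wellner band. *Ann. Statist.* 24(2):641–646.
- Cherapanamjeri, Y.; Daskalakis, C.; Ilyas, A.; and Zampetakis, M. 2022. Estimation of standard auction models. In *EC*.
- Cui, Y., and Papanicolaou, A. 2026. Variance-adaptive upper confidence bounds for multi-armed bandits with Kaplan–Meier survival estimation. arXiv:2611.24988.
- Dabrowska, D. 1989. Uniform consistency of the kernel conditional Kaplan–Meier estimate. *Ann. Statist.* 17.
- Fay, M.; Brittain, E.; and Proschan, M. 2013. Pointwise confidence intervals for a survival distribution with small samples or heavy censoring. *Biostatistics* 14.
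- Gill, R. 1983. Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* 11.
- Goldberg, Y., and Kosorok, M. 2012. Q-learning with censored data. *Ann. Statist.* 40.
- Hall, W., and Wellner, J. 1980. Confidence bands for a survival curve from censored data. *Biometrika* 67.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58:13–30.
- Howard, S.; Ramdas, A.; McAuliffe, J.; and Sekhon, J. 2020. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probab. Surveys* 17.
- Huang, S.; Qu, Z.; Hua, Z.; Shen, G.; Tang, R.; and Zhu, H. 2026. Non-crossing deep quantile regression for distributional survival prediction. arXiv:2608.16864.
- Hultberg, B.; Zachariah, D.; and Ribeiro, A. 2026. Anytime valid confidence bands for distribution functions. arXiv:2610.36149.
- Kaplan, E., and Meier, P. 1958. Nonparametric estimation from incomplete observations. *JASA* 53.
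- Kveton, B.; Szepesvári, C.; Wen, Z.; and Ashkan, A. 2015. Cascading bandits: learning to rank in the cascade model. In *ICML*.
- Li, S. 2017. Online clustering of contextual cascading bandits. arXiv:1711.08594.
- Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18(3):1269–1283.
- Musta, E., and Patilea, V. 2026. Anytime-valid inference for conditional hazard and survival functions with streaming data. arXiv:2611.22477.
- Reeve, H. 2024. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.
- Vial, D.; Sanghavi, S.; Shakkottai, S.; and Srikant, R. 2022. Minimax regret for cascading bandits. In *NeurIPS*.
- Wellner, J. 2007. On an exponential bound for the Kaplan–Meier estimator. *Lifetime Data Anal.* 13.

## A. Proof of Theorem 2

By Lemma 7, it suffices to prove Theorems 2(a) and 3 in the integer model. There we write positions as subscripts. Stage $k$ first reveals the set $\{i:L_i\ge k\}$ and then reveals the clicks at $k$. Let $\mathcal F_k^-$ and $\mathcal F_k$ be the histories after these two steps. Given $\mathcal F_k^-$, we have $Z_k\sim\mathrm{Bin}(Y_k,q_k)$.

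We use Ville's inequality: a nonnegative supermartingale with initial mean $v$ ever reaches $c>0$ with probability at most $v/c$.

**Part (a).** In both schedules, $\kappa_k$ is a positive integer, is $\mathcal F_k^-$-measurable, and is nonincreasing in $k$. Let $\xi_k=\ln S_k-\mu_k$ and
$$V_k=\mathbf 1\{k\text{ active}\}\,e^{-b_k}\cosh(\kappa_k\xi_k),$$
with $V_0=1$, $\xi_0=b_0=0$, and position $0$ regarded as active. At an active position $Z_k\ge1$, so $S_k>0$ almost surely.

If $k-1$ is inactive, or $q_k=0$, or $Y_k<\kappa_k$, then $V_k=0$. Otherwise write $\kappa=\kappa_k$ and take $A^\pm$ from Lemma 1. On the event $Z_k\ge\kappa$, Line 4 gives
$$\mu_k-\mu_{k-1}=\frac1{2\kappa}\ln\frac{A^-}{A^+},\qquad b_k-b_{k-1}=-\frac12\ln(A^+A^-).$$
It follows that
$$V_k\le\tfrac12e^{-b_{k-1}}\Big(e^{\kappa\xi_{k-1}}\,q_k^{\kappa}A^++e^{-\kappa\xi_{k-1}}\,q_k^{-\kappa}A^-\Big),$$
with equality on that event and $V_k=0$ off it. By Lemma 1 and the monotonicity of $\kappa_k$,
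$$\mathbb E[V_k\mid\mathcal F_k^-]\le e^{-b_{k-1}}\cosh(\kappa_k\xi_{k-1})\le V_{k-1}.$$

If $k$ is active and $S_k\notin I_k$, then $\kappa_k|\xi_k|>x+b_k$, so $V_k>e^x/2=1/\delta$. By Ville's inequality, this happens for some $k$ with probability at most $\delta$. Active points precede inactive ones and $S$ is nonincreasing, so Line 6 adds no failure.

**Part (b).** Consider the pairs $(u,i)$ in the sums of Line 4. In either limit, $\kappa(u)\to\infty$ and $\kappa(u)/Z(u)\to0$ uniformly over $u\in[0,t]$. For (H), this follows from $Z(t)\le Z(u)\le n$. For (M), it follows from $Z(u)=m_{\rm obs}(u)\hat S(u)$ and the fact that $m_{\rm obs}\hat S^2$ is nonincreasing. In particular, $t$ is eventually active.

Each term of $b(t)$ equals $(1+o(1))\kappa(u)^2/(2i(i-1))$. Summing over $i$ gives
$$b(t)=(1+o(1))\sum_{u\le t}\frac{\kappa(u)^2}2\Big(\frac1{Z(u)}-\frac1{Y(u)}\Big).$$

For (H), this is $(1+o(1))\,xn\hat v(t)$, so $h(t)=(1+o(1))\lambda(1+n\hat v(t))/\sqrt n$. The indices $i$ are distinct integers in $(Z(t),n]$. Hence $1+n\hat v(t)\le n/Z(t)$ and $h(t)\to0$.

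For (M), use $m_{\rm obs}(u)/Z(u)=1/\hat S(u)$ and $m_{\rm obs}(u)/Y(u)=1/\hat S(u-)$. The sum telescopes, giving $b(t)=(1+o(1))\,x\,(1/\hat S(t)-1)$. Hence
$$h(t)=(1+o(1))\,\frac{\lambda}{\hat S(t)\sqrt{m_{\rm obs}(t)}}\to0.$$

It remains to locate the center. We have $\ln\hat S(t)=\sum_{u,i}\ln(1-1/i)$, and
$$\Big|\frac{\operatorname{artanh}(\kappa(u)/i)}{\kappa(u)}+\ln\Big(1-\frac1i\Big)\Big|=O\Big(\frac{\kappa(u)^2}{i^3}+\frac1{i^2}\Big)=o(1)\,\frac{\kappa(u)}{i^2}.$$
Since $\kappa(u)\ge\kappa(t)$ and $\sum_{u,i}\kappa(u)^2/i^2\le2b(t)$, we get $|\mu(t)-\ln\hat S(t)|=o(h(t))$. The endpoints are therefore $\hat S(t)\big(1\pm(1+o(1))h(t)\big)$, as claimed.

**Part (c).** We use the following theorem of Hall and Wellner (1980). If $S$ and $G$ are continuous and $S(\tau)G(\tau)>0$, then
$$\sup_{t\le\tau}\frac{\sqrt n\,|\hat S(t)-S(t)|}{\hat S(t)(1+n\hat v(t))}\ \xrightarrow{d}\ \sup_{w\le\Gamma(\tau)/(1+\Gamma(\tau))}|B(w)|,$$
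where $B$ is a Brownian bridge.

Fix $\eta>0$. Since $Z(\tau)/n\to S(\tau)G(\tau)>0$, part (b) shows that, with probability tending to one, band (H) fails whenever the left side exceeds $(1+\eta)\lambda$. Now let $\eta\to0$ and $\Gamma(\tau)\to\infty$. The limit inferior of the failure probability is at least
$$\mathbb P\Big(\sup_{w\le1}|B(w)|>\lambda\Big)=2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2\lambda^2}\ge2e^{-2\lambda^2}-2e^{-8\lambda^2}=\delta-\frac{\delta^4}8.\qquad\square$$

## B. Proofs of Theorems 3, 5 and 6

A *state* consists of a count $y\ge0$, an estimate $\hat s\in[0,1]$, a true value $s\in[0,1]$, and a radius $r\in(0,\infty]$. We require $\hat s,s>0$ whenever $y>0$. Its potential is
$$\Phi(y,\hat s,s,r)=\mathbf 1\{\hat s>r\}\Big[\Big(1-\frac r{\hat s}\Big)\Big(1+\frac rs\Big)\Big]^y+\mathbf 1\{s>r\}\Big[\Big(1+\frac r{\hat s}\Big)\Big(1-\frac rs\Big)\Big]^y .$$
When $y=0$, both powers are read as $1$. When $r=\infty$, the potential is $0$.

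For $y>0$ and $\Delta=\hat s-s$, the two brackets equal
$$w_\pm(r)=1-\frac{r^2\mp r\Delta}{\hat s\,s},\tag{3}$$
and the indicators equal $\mathbf 1\{w_\pm(r)>0\}$. From (3) when $y>0$, and directly when $y=0$,
$$|\hat s-s|>r\quad\Longrightarrow\quad\Phi\ge1.\tag{4}$$

### Proof of Theorem 3

Let $r_k=\sqrt{x/m_k}$. Consider the sequence that alternates between
$$\Phi_k^-=\Phi(Y_k,\hat S_{k-1},S_{k-1},r_k)\qquad\text{and}\qquad\Phi_k=\Phi(Z_k,\hat S_k,S_k,r_k).$$
Since $Y_1=m_1=n$, it starts at $\Phi_1^-=2(1-x/n)_+^n$. By (4) and Ville's inequality, it suffices to show that the sequence is a supermartingale.

*Click step.* If $Y_k\ge1$, Lemma 8 with $y=Y=Y_k$ gives $\mathbb E[\Phi_k\mid\mathcal F_k^-]\le\Phi_k^-$. If $Y_k=0$, the estimate is unchanged and the true value does not increase, so $\Phi_k\le\Phi_k^-$.

*Cutoff step.* If $m_{k+1}=0$, then $\Phi_{k+1}^-=0$. If $Z_k=0$, then $\Phi_{k+1}^-\le\Phi_k$ because the radius does not decrease. Otherwise put $y=Z_k\ge1$ and $g=m_{k+1}/m_k\in(0,1]$, so that $r_{k+1}=r_k/\sqrt g$. By Lemma 9, we need only check that
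$$\mathbb E\big[w^{Y_{k+1}}\big]\le(1-g+gw)^y\qquad\text{for all }w>0,\tag{5}$$
conditionally on the past.

- For $m_{\rm pop}$, we have $Y_{k+1}\sim\mathrm{Bin}(y,g)$ given $\mathcal F_k$, and (5) is an equality.
- For $m_{\rm des}$, condition on the cutoffs and reassign them to users by a uniformly random permutation. This does not change the law of $\hat S$. Given $\mathcal F_k$, the count $Y_{k+1}$ is then distributed as the sum of $y$ draws without replacement from a $0/1$ population with mean $g$. By Theorem 4 of Hoeffding (1963), the mean of a continuous convex function of such a sum is at most its mean under sampling with replacement. Apply this to $z\mapsto w^z$.
- For $m_{\rm obs}$, we have $m_k=Z_k/\hat S_k$, so $Y_{k+1}=gy$. Condition also on $Y_{k+1}$. Then (5) follows from $w^g\le1-g+gw$. $\square$

### Proof of Theorem 5

**Part (a).** Let $L=1$ with probability $\gamma$ and $L=0$ otherwise. First take $X\equiv1$ and $\gamma>x/n$. With probability $(1-\gamma)^n$, all cutoffs are $0$. Then $\hat S(1)=1$, $S(1)=0$ and $m(1)>x$. Letting $\gamma\downarrow x/n$ proves the first claim.

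Next let $X=1$ with probability $\eta$ and $X=\infty$ otherwise. Take $n\gamma=x'$, where $x'=x/(1-\eta)^3$. Suppose exactly one user has $L=1$, and she clicks. Then $Y(1)>0$, the error is $1-\eta$, and $m(1)(1-\eta)^2>x$. The probability of this event tends to $\eta x'e^{-x'}$ as $n\to\infty$. Given $c>1$, choose $\eta$ with $(1-\eta)^{-3}<c$ and let $x\to\infty$.

**Part (b).** Let $\eta^2=1-e^{-x/m}$. Consider the two laws on $\{t,\infty\}$ with $S(t)=(1\pm\eta)/2$, and reveal all cutoffs to the estimator. The Hellinger affinity of one user's data is $\sqrt{1-\eta^2}$ if $L_i\ge t$, and $1$ otherwise. For fixed cutoffs, the sample has affinity $\rho=(1-\eta^2)^{m/2}$. For i.i.d. cutoffs,
$$\rho=\Big(1-G(t)+G(t)\sqrt{1-\eta^2}\Big)^n\ge(1-\eta^2)^{m/2}.$$
By Le Cam's inequality, the two error probabilities of any test sum to at least $\rho^2/2\ge e^{-x}/2$. So under one of the two laws, the estimator errs by at least $\eta/2$ with probability at least $e^{-x}/4$. Finally, $\eta^2\ge(1-e^{-1})\min\{1,x/m\}$ and $\sqrt{1-e^{-1}}/2>1/3$. $\square$

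### Proof of Theorem 6

Let $m_k=(\max_{j\le k}\hat S_{j-1}/Y_j)^{-1}$ and $r_k=\sqrt{x/m_k}$. We now use real-valued counts:
$$\Phi_k^-=\Phi(m_k\hat S_{k-1},\hat S_{k-1},S_{k-1},r_k),\qquad\Phi_k=\Phi(m_k\hat S_k,\hat S_k,S_k,r_k).$$
The initial value is $2(1-x/Y_1)_+^{Y_1}\le2e^{-x}$. Once the estimate is zero, the potential is $\mathbf 1\{s>r\}$, which never increases.

Before that, Lemma 8 covers the click step, because $m_k\hat S_{k-1}\le Y_k$. In the step from $\Phi_k$ to $\Phi_{k+1}^-$, the count $y=m_k\hat S_k$ becomes $gy$ with $g=m_{k+1}/m_k$, and $w^{gy}\le(1-g+gw)^y$. If $y<1$, then $r_k^2=x\hat S_k/y>\hat S_k^2$. So Lemma 9 applies for every $y>0$. Implication (4) and Ville's inequality finish the proof. $\square$

## C. Technical Lemmas

**Proof of Lemma 1.** Since $\binom Yz=\frac1{(Y-z)!}\prod_{i=z+1}^Yi$, we have
$$\binom Yz\prod_{i=z+1}^Y\Big(1\pm\frac\kappa i\Big)=\binom{Y\pm\kappa}{z\pm\kappa},$$
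where $z\ge\kappa$ for the lower sign. So the outcome $Z=z$ contributes $\mathbb P(\mathrm{Bin}(Y\pm\kappa,q)=z\pm\kappa)$ to $\mathbb E[q^{\pm\kappa}A^\pm]$. Sum over $z$. $\square$

**Lemma 7.** *If Theorems 2(a) and 3 hold in the integer model, they hold in general.*

**Proof.** Let $\pi_J(u)=\lfloor2^Ju\rfloor+1$ and $\pi_J(\infty)=\infty$. Applying $\pi_J$ to all $X_i$ and $L_i$ gives an integer model that satisfies the same assumptions.

Fix a realization and a point $t$. For all large $J$, the map $\pi_J$ is strictly increasing on the finite set $\{t,X_1,L_1,\dots,X_n,L_n\}$. Each rounded position up to $k=\pi_J(t)$ then has the same counts and the same preceding estimate as some original point $u\le t$. Positions with clicks correspond one to one.

Hence $\hat S$, $m_{\rm des}$ and $m_{\rm obs}$ at $k$ equal their original values at $t$. If $t$ is active, then so is $k$, and the two intervals coincide. The rounded $m_{\rm pop}$ at $k$ is at least $m_{\rm pop}(t)$. The rounded true value is $\mathbb P(X_1\ge2^{-J}k)$, which tends to $S(t)$ because $2^{-J}k>t$ and $2^{-J}k\downarrow t$.

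A failure in Theorem 3 is a strict inequality at some $t$. A failure in Theorem 2(a) implies a strict inequality at some active $t$. Either one therefore persists in the rounded model for all large $J$, and Fatou's lemma gives the bounds. $\square$

**Lemma 8.** *Let $(y,\hat s,s,r)$ be a state with $0<y\le Y$, and let $Z\sim\mathrm{Bin}(Y,q)$. Then*
$$\mathbb E\,\Phi\Big(\frac{yZ}Y,\ \frac{\hat sZ}Y,\ sq,\ r\Big)\le\Phi(y,\hat s,s,r).$$

**Proof.** If $q=0$ or $r=\infty$, the left side is $0$. Otherwise let $z=yZ/Y\le y$ and $c=ry/\hat s$. The new potential is
$$\mathbf 1\{z>c\}\Big(1-\frac cz\Big)^z\Big(1+\frac r{sq}\Big)^z+\mathbf 1\{sq>r\}\Big(1+\frac cz\Big)^z\Big(1-\frac r{sq}\Big)^z .$$
Both $\mathbf 1\{z>c\}(1-c/z)^z$ and $(1+c/z)^z$ are nondecreasing in $z\ge0$. We may therefore replace $z$ by $y$ in these two factors, and $c/y=r/\hat s$.

For $\beta=\pm r/s$ with $1+\beta/q>0$, concavity of $w\mapsto w^{y/Y}$ gives
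$$\mathbb E\Big(1+\frac\beta q\Big)^z=\Big(1-q+q\Big(1+\frac\beta q\Big)^{y/Y}\Big)^Y\le(1+\beta)^y .$$
Together with $\mathbf 1\{sq>r\}\le\mathbf 1\{s>r\}$, this proves the claim. $\square$

**Lemma 9.** *Let $(y,\hat s,s,r)$ be a state with $y>0$ and $r<\infty$, such that $y\ge1$ or $r\ge\hat s$. Let $g\in(0,1]$, and let $y'\ge0$ be a random variable with $\mathbb E\,w^{y'}\le(1-g+gw)^y$ for all $w>0$. Then*
$$\mathbb E\,\Phi\big(y',\hat s,s,r/\sqrt g\big)\le\Phi(y,\hat s,s,r).$$

**Proof.** Let $w'_\pm=w_\pm(r/\sqrt g)$. By (3),
$$1-g+gw'_\pm=1-\frac{r^2\mp\sqrt g\,r\Delta}{\hat s\,s}.\tag{6}$$
A term of the new potential vanishes if $w'_\pm\le0$. Otherwise its mean is at most the $y$-th power of (6). So the left side of the claim is at most $\psi(\sqrt g\,\Delta)$, where
$$\psi(z)=\Big(1-\frac{r^2-rz}{\hat s\,s}\Big)_+^y+\Big(1-\frac{r^2+rz}{\hat s\,s}\Big)_+^y .$$
If $y\ge1$, then $\psi$ is even and convex. Hence $\psi(\sqrt g\,\Delta)\le\psi(\Delta)=\Phi(y,\hat s,s,r)$.

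If $r\ge\hat s$, the first term of the new potential vanishes. The second is nonzero only if $s>r/\sqrt g\ge\hat s$, in which case $\Delta<0$. Then (6) with the lower sign is at most $w_-(r)$, which gives the claim. $\square$
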